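\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}^2}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bary}{\operatorname{bar}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Berry--Esseen Theorem for One-Way Gossip\\ on Every Strongly Connected Network,\\ with Applications to Randomized Wasserstein Barycenters}
\author{Claude}
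\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider agents that interact along randomly selected edges of a digraph, with one agent moving toward the other at each step. They agree on an average of their initial states with random weights. When the states are suitable probability measures, this average is the randomized Wasserstein barycenter of Cisneros-Velarde and Bullo. We prove a Berry--Esseen theorem for the scalar consensus value on every strongly connected digraph, with arbitrary edge weights in $(0,1)$ and i.i.d.\ edge selections. Its Kolmogorov distance to a Gaussian law is at most $20\,\theta R/\sigma$. Here $\sigma$ is its standard deviation, $R$ is the range of the data, and $\theta$ measures the largest effect of one interaction. The bound involves no degree, spectral gap or mixing time, and its order is attained. We then consider i.i.d.\ measures with finite variance in a flat family, such as the measures on the real line or small perturbations of a point cloud. On every balanced network with edge weights $1/2$, the randomized barycenter is an asymptotically valid bootstrap sample, so repeated runs give confidence balls for the population barycenter. The same holds for noncommuting Gaussian measures whose noise is bounded and of size $o(n^{-1/4})$, where $n$ is the number of agents. Finally, we interpret the results for opinion dynamics.
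\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
In the directed PaWBar algorithm of Cisneros-Velarde and Bullo~\cite{CVB}, each agent holds a probability measure. When an edge is selected, one of its endpoints moves toward the other along a displacement interpolation. For several classes of measures, the agents converge to a Wasserstein barycenter~\cite{AC} of their initial measures. Its weight vector $\lambda$ is random, because it depends on the order of the interactions. The authors of~\cite{CVB} suggest that this randomness is useful: different runs give different estimates of a signal observed by sensors of unknown accuracy.

This suggestion raises two questions. What is the law of the randomized barycenter? Does the disagreement between runs say anything about the distance to the true signal? For Dirac measures, the first question asks for the law of the consensus value $\lambda^\top x$ of one-way gossip with initial data $x$. We answer it up to a Berry--Esseen error on every network. We then use that answer to settle the second question for flat families of measures on balanced networks.

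\paragraph*{The consensus value of randomized averaging}
Tahbaz-Salehi and Jadbabaie~\cite{TSJ} computed the mean and the variance of the consensus value for i.i.d.\ stochastic matrices; these are the two moments invoked in~\cite{CVB}. The characterization of its distribution is stated as an open problem in~\cite{PTJ}. A closed form cannot be expected: already for two agents the law is a Bernoulli convolution, which can be singular. Work on large networks has concentrated on the second moment. Fagnani and Zampieri~\cite{FZ} estimated the mean square error for several families of networks. Frasca and Hendrickx~\cite{FH} obtained bounds that do not depend on the topology, for algorithms that preserve the average in expectation. Berenbrink et al.~\cite{BCG} determined the order of the variance on regular graphs. We are not aware of a central limit theorem that holds on arbitrary networks, with or without a rate.

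\paragraph*{Distributed barycenters and their uncertainty}
The literature on distributed barycenters studies consensus~\cite{BD,JJ} and numerical approximation~\cite{DDG}. Confidence sets for barycenters have been built by a centralized bootstrap~\cite{ESS}. The classical bootstraps~\cite{Efr,Rub}, and the general theory of~\cite{PW}, use exchangeable weights. Gossip weights are in general neither independent nor exchangeable, since their dependence follows the network.

\paragraph*{Contributions}
Our main result is Theorem~\ref{th:main}. Let $a_{ij}\in(0,1)$ be the edge weights, let $\pi=\E\lambda$, and let $\theta=\max\pi_ia_{ij}/(1-a_{ij})$. On every strongly connected digraph with i.i.d.\ edge selections, and for every nonconstant $x$,
\[
\sup_{z\in\R}\Big|\Prob\Big(\frac{\lambda^\top x-\pi^\top x}{\sigma}\le z\Big)-\Phi(z)\Big|
\le 20\,\theta\,\frac{\max_ix_i-\min_ix_i}{\sigma},\qquad \sigma^2=\Var(\lambda^\top x).
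\]
For data of unit range, this has the form of the classical bound for a sum of independent terms bounded by $\theta$. For balanced networks with a fixed common edge weight and bounded nondegenerate data, the rate is $n^{-1/2}$, on a cycle as well as on a complete graph. An expansion with a topology-independent skewness term shows that this rate is attained whenever the two directions of each link are equally likely and the data are skewed.

We deduce a Gaussian approximation for randomized barycenters of measures in a compact flat family, on arbitrary networks with $\theta\to0$. For i.i.d.\ measures with finite variance in a flat family, and balanced networks with edge weights $1/2$, we prove that the variation between runs asymptotically reproduces the sampling error of the standard barycenter. The agents therefore obtain confidence balls without knowing the network, its size or the noise law. This conclusion extends to noncommuting Gaussian measures with bounded noise of size $o(n^{-1/4})$.

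The proof has two main steps. The consensus value is the limit of a martingale, and the first step shows that the quadratic variation of this martingale concentrates on every network. We use duality and a convex function of two coupled gossip processes, modeled on Uchiyama-type proofs of the Carleson embedding theorem~\cite{PTW}. General martingale limit theorems would still lose at least a logarithm~\cite{Bol}. The second step avoids this loss by applying Stein's method~\cite{CGS} to the deletion of one interaction. It is related to the resampling method of~\cite{Cha}, and uses the monotonicity argument of~\cite{SZ}; see also~\cite{LPY}.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:opinion} discusses opinion dynamics, and Section~\ref{sec:concl} concludes.

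\section{Notation and preliminary concepts}
\label{sec:prelim}

We write $e_i$ for the standard unit vectors of $\R^n$, $\mathbf 1_n$ for the all-ones vector, and $\Phi$ for the standard normal distribution function. A \emph{convex vector} has nonnegative entries with sum one.

A \emph{network} is a strongly connected digraph $(V,E)$ without loops, with $V=\{1,\dots,n\}$ and $n\ge2$. Each edge $(i,j)$ has a weight $a_{ij}\in(0,1)$ and a probability $p_{ij}>0$, and the probabilities sum to one. We set $p_{ij}=0$ outside $E$, and $\sum_{ij}$ denotes a sum over $E$. The network is \emph{balanced with weight $a$} if all weights equal $a$ and $\sum_jp_{ij}=\sum_jp_{ji}$ for every $i$. In that case we write $\kappa=a/(1-a)$. A balanced network is \emph{reciprocal} if $p_{ij}=p_{ji}$ for all $i,j$. Any connected undirected graph, regular or not, gives a reciprocal network if one selects an edge and then orients it by a fair coin.

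Let $\PP(\R^d)$ be the space of probability measures with finite second moment, with the $2$-Wasserstein distance $W_2$. A \emph{displacement interpolation} from $\mu$ to $\nu$ with parameter $a$ is the law of $(1-a)Y+aY'$, where $(Y,Y')$ is an optimal coupling. A \emph{barycenter} of $\mu_1,\dots,\mu_n$ with convex vector $w$ is a minimizer of $\sum_iw_iW_2^2(\cdot,\mu_i)$. It is \emph{standard} if the weights are equal.

\begin{definition}[Flat family]
A set $\mathcal C\subset\PP(\R^d)$ is \emph{flat} if there is an isometry $\iota$ from $(\mathcal C,W_2)$ onto a closed convex subset of a separable Hilbert space $H$ such that every displacement interpolation from $\mu\in\mathcal C$ to $\nu\in\mathcal C$ with parameter $a$ equals $\iota^{-1}((1-a)\iota\mu+a\,\iota\nu)$.
\end{definition}

The following families are flat; see~\cite{PZ} for background.
\begin{enumerate}
\item The whole space $\PP(\R)$, where $\iota\mu\in L^2(0,1)$ is the quantile function.
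\item The point clouds $\frac1N\sum_k\delta_{y_k}$ with $|y_k-y_k^0|\le r$, where the fixed points $y_k^0\in\R^d$ are more than $4r$ apart. Matching equal labels is the unique optimal plan, because it sends each point to its unique nearest target.
\item The Gaussian measures whose covariances are diagonal in a fixed orthonormal basis, with eigenvalues at least a fixed positive number.
\item The iterated interpolations of a finite compatible collection that is closed under interpolation in the sense of~\cite[Section~3.3]{CVB}. Here $\iota\mu$ is the optimal map from a fixed member to $\mu$.
\end{enumerate}

In a flat family, $\bary(w):=\iota^{-1}(\sum_iw_i\,\iota\mu_i)$ is a barycenter. Indeed, gluing optimal plans along any $\nu\in\PP(\R^d)$ gives
\[
\sum_iw_iW_2^2(\nu,\mu_i)\ge\sum_{i<j}w_iw_jW_2^2(\mu_i,\mu_j),
\]
as in~\cite[Proposition~4.2]{Lin}, and $\bary(w)$ attains equality. Applying the inequality to large i.i.d.\ samples shows likewise that, for a square-integrable random $\mu\in\mathcal C$, the measure $\iota^{-1}(\E\,\iota\mu)$ minimizes $\E W_2^2(\cdot,\mu)$. We call it the \emph{population barycenter}.

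\section{The algorithm and its analysis}
\label{sec:results}

\subsection{The directed PaWBar algorithm}

\begin{definition}[Directed PaWBar algorithm~\cite{CVB}]
Agent $i$ of a network starts from $\mu_i(0)=\mu_{i,0}\in\PP(\R^d)$. At each time $t=0,1,\dots$, an edge $(i_t,j_t)$ is drawn with probabilities $p_{ij}$, independently of all else. Agent $i_t$ replaces its measure by a displacement interpolation from $\mu_{i_t}(t)$ to $\mu_{j_t}(t)$ with parameter $a_t:=a_{i_tj_t}$. The other agents keep their measures.
\end{definition}

The associated stochastic matrix is $A(t)=I_n+a_te_{i_t}(e_{j_t}-e_{i_t})^\top$. The next fact is standard; see~\cite{TSJ} and~\cite[Proposition~3.3]{CVB}.

\begin{proposition}[Existence of the random weights]
With probability one, for every $t$ there is a convex vector $\lambda(t)$ such that $A(s)\cdots A(t+1)A(t)\to\mathbf 1_n\lambda(t)^\top$ as $s\to\infty$.
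\end{proposition}

The vector $\lambda(t)$ depends only on the edges selected from time $t$ on, and has the law of $\lambda:=\lambda(0)$. Moreover,
\begin{equation}
\label{eq:back}
\lambda(t)^\top=\lambda(t+1)^\top A(t).
\end{equation}
Thus $\pi:=\E\lambda$ is the positive left Perron vector of the irreducible matrix $\E A(0)$. We define
\[
\theta_{ij}=\frac{\pi_ia_{ij}}{1-a_{ij}},\qquad \theta=\max_{(i,j)\in E}\theta_{ij},\qquad\theta_{\min}=\min_{(i,j)\in E}\theta_{ij}.
\]
On a balanced network, $\pi_i=1/n$ and $\theta=\theta_{\min}=\kappa/n$.

In a flat family, the vectors $\iota\mu_i(t)$ evolve linearly under the matrices $A(t)$. Hence all agents converge almost surely to the \emph{randomized barycenter} $\mu_\infty=\bary(\lambda)$.

\subsection{Analysis of the random weights}
\label{sub:weights}

For a nonconstant $x\in\R^n$, let $x_\infty=\lambda^\top x$ and
\[
m=\pi^\top x,\qquad \sigma^2=\Var(x_\infty),\qquad v=\sum_i\pi_i(x_i-m)^2,\qquad R=\max_ix_i-\min_ix_i.
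\]
We set $W=(x_\infty-m)/\sigma$ and $\Delta(x)=\sup_z|\Prob(W\le z)-\Phi(z)|$.

\begin{theorem}[Berry--Esseen theorem on every network]
\label{th:main}
For every network and every nonconstant $x\in\R^n$:
\begin{enumerate}
\item\label{it:var} $\dfrac{\theta_{\min}}{1+\theta_{\min}}\,v\le\sigma^2\le\dfrac{\theta}{1+\theta}\,v$;
\item\label{it:be} $\Delta(x)\le 20\,\theta R/\sigma$;
\item\label{it:tail} $\Prob(|x_\infty-m|\ge u)\le2\exp\big(-\frac1{16\theta}\min\{u^2/v,\,u/R\}\big)$ for every $u>0$.
\end{enumerate}
\end{theorem}

Statement~\ref{it:be} is the main assertion. Statement~\ref{it:var} follows by the method of~\cite{FH}, which gives the upper bound for balanced networks.

\begin{corollary}[Rates and a criterion for Gaussian fluctuations]
\label{co:rates}
\leavevmode
\begin{enumerate}
\item On every balanced network with weight $a$,
\[
\sigma^2=\frac{\kappa v}{n+\kappa},\qquad \Delta(x)\le20\,\frac{\sqrt{\kappa(n+\kappa)}}{n}\,\frac R{\sqrt v}.
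\]
\item Consider a sequence of networks and vectors for which $\theta/\theta_{\min}$ and $R^2/v$ are bounded. Then $\Delta(x)\to0$ if and only if $\theta\to0$, and in that case $\Delta(x)=O(\sqrt\theta)$.
\end{enumerate}
\end{corollary}

On reciprocal networks, the first correction to the Gaussian law is also independent of the topology.

\begin{proposition}[Skewness and sharpness]
\label{pr:sharp}
Consider a reciprocal network with weight $a$. Normalize $x$ so that $\sum_ix_i=0$ and $\sum_ix_i^2=1$, and set $\rho=\max_i|x_i|$ and $\gamma=2\sqrt\kappa\sum_ix_i^3$. There are $c,K>0$, depending only on $a$, such that
\[
\sup_{|s|\le1}\Big|\E e^{\ii sW}-e^{-s^2/2}\Big(1-\frac{\ii\gamma s^3}6\Big)\Big|\le K\rho^2,
\qquad \Delta(x)\ge c|\gamma|-K\rho^2 .
\]
\end{proposition}

\begin{remark}[Discussion of the results]
\leavevmode
\begin{enumerate}
\item Suppose that a third of the agents hold the value $1$ and the others hold $0$. For fixed $a$, both $\gamma$ and $\rho$ are of order $n^{-1/2}$. Thus the order of Theorem~\ref{th:main}\ref{it:be} is attained on every large reciprocal network.
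\item For $a=1/5$, the number $\gamma$ equals the skewness of the mean under Efron's bootstrap. A similar matching for Dirichlet weights is due to Weng~\cite{Wen}.
\item The centers of mass of the agents' measures evolve linearly for arbitrary initial measures in $\PP(\R^d)$. Theorem~\ref{th:main} therefore applies to their coordinates without any flatness assumption.
\end{enumerate}
\end{remark}

\subsection{Analysis of flat families of measures}
\label{sub:flat}

\begin{theorem}[Law of the randomized barycenter]
\label{th:fclt}
Let $\mathcal K$ be a compact subset of a flat family, for example all probability measures on $[0,1]$. Consider any sequence of networks with $\theta\to0$, and any initial measures in $\mathcal K$. Then the Prokhorov distance between the law of
\[
Y=\theta^{-1/2}\big(\iota\mu_\infty-\iota\bary(\pi)\big)
\]
and the centered Gaussian law on $H$ with the same covariance tends to zero.
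\end{theorem}

By Theorem~\ref{th:main}\ref{it:var}, $\sqrt\theta$ is the true scale of the fluctuations, relative to the spread of the data, when $\theta/\theta_{\min}$ is bounded. We now regard the initial measures as noisy observations. All runs of the algorithm use the same observations.

\begin{theorem}[The randomized barycenter is a bootstrap]
\label{th:boot}
Let $\mu_{1,0},\mu_{2,0},\dots$ be i.i.d.\ elements of a flat family, and assume that $\iota\mu_{1,0}$ is square integrable and not almost surely constant. Let $\mu_*$ be the population barycenter, and let $\bar\mu_n=\bary(\mathbf 1_n/n)$ be the standard barycenter of the first $n$ measures. Fix $a\in(0,1)$ and, for each $n$, any nonrandom balanced network with weight $a$ on $n$ agents.
\begin{enumerate}
\item\label{it:b1} For almost every sequence of data, as $n\to\infty$,
\[
\sup_{r\ge0}\Big|\Prob\big(\kappa^{-1/2}W_2(\mu_\infty,\bar\mu_n)\le r\,\big|\,\mathrm{data}\big)-\Prob\big(W_2(\bar\mu_n,\mu_*)\le r\big)\Big|\to0 .
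\]
\item\label{it:b2} Let $a=1/2$, fix $B\ge1$, and let $\mu^{(0)},\dots,\mu^{(2B)}$ be the limits of $2B+1$ independent runs. Then
\[
\Prob\Big(W_2(\mu^{(0)},\mu_*)\le\max_{1\le b\le B}W_2(\mu^{(2b-1)},\mu^{(2b)})\Big)\to\frac B{B+1}.
\]
\item\label{it:b3} Let $a=1/2$. Let $\ell$ be a measurable real functional with $\ell(\bary(w))=\sum_iw_i\ell(\mu_{i,0})$ for all $w$, such as a quantile on the real line. Suppose that $\ell(\mu_{1,0})$ has mean $\ell_*$ and variance $s^2>0$, and lies in an interval of length $L$. Then, for an absolute constant $K$,
\[
\E\sup_z\Big|\Prob\big(\ell(\mu_\infty)-\ell(\bar\mu_n)\le z\,\big|\,\mathrm{data}\big)-\Prob\big(\ell(\bar\mu_n)-\ell_*\le z\big)\Big|\le\frac{KL}{s\sqrt n}.
\]
\end{enumerate}
\end{theorem}

Every agent knows the limits of the runs. By~\ref{it:b2}, $39$ runs give every agent an asymptotic $95\%$ confidence ball for $\mu_*$, using only one-way displacement interpolations and distances between their outputs.

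\begin{remark}[The balance assumption cannot simply be dropped]
\label{re:star}
Consider a star with weights $1/2$, hub $h$, and $p_{lh}=3p_{hl}$ for every leaf $l$. Then $\sigma^2=2v/(n+4)$, as we verify in Section~\ref{sec:proofs}. The fluctuations are still Gaussian, but their variance is asymptotically twice the bootstrap variance.
\end{remark}

\subsection{Analysis of noncommuting Gaussian measures}
\label{sub:gauss}

Fix a nondegenerate Gaussian measure $\mu_*$ on $\R^d$. Let $H$ be the space of affine maps of $\R^d$ with symmetric linear part, with the norm of $L^2(\mu_*)$. The map $\exp(z)=(\mathrm{Id}+z)_\#\mu_*$ sends a neighborhood of $0\in H$ onto all Gaussian measures near $\mu_*$. For $d\ge2$ this family is not flat. The next theorem shows that the resulting errors do not accumulate with the size of the network.

\begin{theorem}[Gaussian measures with small noise]
\label{th:gauss}
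There are $r_0,K>0$, depending only on $\mu_*$, with the following properties.
\begin{enumerate}
\item\label{it:g1} Let the initial measures be Gaussian and within distance $r\le r_0$ of $\mu_*$. On every network, almost surely, the agents converge to a common Gaussian measure $\mu_\infty$. It lies within distance $Kr^3$ of the barycenter of the initial measures with weights $\lambda$.
\item\label{it:g2} Let $\mu_{i,0}=\exp(r_nX_i)$, where the $X_i\in H$ are i.i.d., bounded, centered and not almost surely zero. If $r_n>0$ and $nr_n^4\to0$, then statements~\ref{it:b1} and~\ref{it:b2} of Theorem~\ref{th:boot} hold on the same balanced networks, with $\bar\mu_n$ the standard barycenter.
\end{enumerate}
\end{theorem}

\section{Proofs of results in Section~\ref{sec:results}}
\label{sec:proofs}

\subsection{Proofs of results in Subsection~\ref{sub:weights}}

Let $\E_t$ denote expectation given the edges selected before time $t$. For $y\in\R^n$, write $\delta_{ij}y=y_j-y_i$ and $\norm y_\pi^2=\sum_i\pi_iy_i^2$. Set
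\[
q_{ij}=\pi_ip_{ij}a_{ij},\qquad c_{ij}=(1-a_{ij})q_{ij},\qquad \En(y)=\sum_{ij}c_{ij}(\delta_{ij}y)^2 .
\]
Note that $\theta_{ij}c_{ij}=p_{ij}\pi_i^2a_{ij}^2$. The identity $\pi^\top\E A(0)=\pi^\top$ reads
\begin{equation}
\label{eq:circ}
\sum_{ij}q_{ij}\,\delta_{ij}y=0\qquad\text{for all }y\in\R^n .
\end{equation}
We abbreviate $\sum_{t\ge0}\sum_{ij}$ to $\sum_{t,ij}$.

\begin{lemma}[Dissipation]
\label{le:diss}
Let $z_1,\dots,z_n\in\R^k$ and $\Psi\in C^2(\R^k)$. Suppose that, for each edge, $s\mapsto\Psi(z_i+s(z_j-z_i))$ has second derivative at least $2h_{ij}$ on $[0,1]$. Then
\[
\E\sum_i\pi_i\Psi\big((A(0)z)_i\big)\le\sum_i\pi_i\Psi(z_i)-\sum_{ij}c_{ij}h_{ij}.
\]
Moreover, $\E\norm{A(0)y}_\pi^2=\norm y_\pi^2-\En(y)$ for $y\in\R^n$.
\end{lemma}

\begin{proof}
If $(i,j)$ is selected, the sum changes by at most $\pi_ia_{ij}(\Psi(z_j)-\Psi(z_i))-\pi_ia_{ij}(1-a_{ij})h_{ij}$. The first term has mean zero by~\eqref{eq:circ}. For $\Psi(y)=y^2$ and $h_{ij}=(\delta_{ij}y)^2$ there is equality.
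\end{proof}

From now on, $x(0)=x$ and $x(t+1)=A(t)x(t)$. We write
\[
\delta_t=\delta_{i_tj_t}x(t),\qquad \xi_t=\pi^\top x(t+1)-\pi^\top x(t)=\pi_{i_t}a_t\delta_t .
\]
By~\eqref{eq:circ}, $\pi^\top x(t)$ is a bounded martingale, so $x_\infty-m=\sum_t\xi_t$ in $L^2$. Let $C$ be the covariance matrix of $\lambda$. If $y(t)$ evolves from $y$ under the same matrices, orthogonality of martingale increments gives
\begin{equation}
\label{eq:cov}
y^\top Cx=\E\sum_{t,ij}\theta_{ij}c_{ij}\,\delta_{ij}x(t)\,\delta_{ij}y(t),\qquad
\sigma^2=\E\sum_t\xi_t^2=\E\sum_{t,ij}\theta_{ij}c_{ij}(\delta_{ij}x(t))^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}\ref{it:var} and~\ref{it:tail}]
Lemma~\ref{le:diss} gives $\E\sum_t\En(x(t))=\norm x_\pi^2-\E x_\infty^2=v-\sigma^2$. By~\eqref{eq:cov}, $\theta_{\min}(v-\sigma^2)\le\sigma^2\le\theta(v-\sigma^2)$, which is~\ref{it:var}.

For~\ref{it:tail}, assume $m=0$ and $R=1$. Let $|s|\le1/(8\theta)$ and $h(y)=sy+4s^2\theta y^2$. If $(i,j)$ is selected at time $t$, then $\sum_k\pi_kh(x_k(t))$ changes by
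\[
\zeta-4s^2\theta\,\pi_ia_t(1-a_t)\delta_t^2,\qquad\text{where }\zeta=\pi_ia_t\big(h(x_j(t))-h(x_i(t))\big).
\]
We have $\E_t\zeta=0$ and $|\zeta|\le2|s|\pi_ia_t|\delta_t|\le1/4$. Since $\pi_ia_t\le\theta(1-a_t)$, the change is at most $\zeta-\zeta^2\le\log(1+\zeta)$. Hence $\exp\sum_k\pi_kh(x_k(t))$ is a supermartingale, and $\E e^{sx_\infty}\le e^{4s^2\theta v}$. Apply Markov's inequality with $s=\pm\min\{u/v,1\}/(8\theta)$.
\end{proof}

The proof of~\ref{it:be} uses three lemmas. The statement is invariant under affine changes of the data, so until the end of that proof we assume
\[
R=1,\qquad x\in[-\tfrac12,\tfrac12]^n .
\]
Then $x(t)$ stays in this cube, and $|\delta_{ij}x(t)|\le1$.

\begin{lemma}[Concentration of the quadratic variation]
\label{le:Q}
The sum $Q=\sum_t\xi_t^2$ satisfies $\norm{Q-\sigma^2}_{L^2}\le14\,\theta\sigma$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} We have $\E_tQ=\sum_{r<t}\xi_r^2+x(t)^\top Cx(t)$. Put $g_i(t)=(Cx(t))_i/\pi_i$. Then
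\[
\E_{t+1}Q-\E_tQ=2\xi_tg_{i_t}(t)+\big(\xi_t^2+a_t^2\delta_t^2C_{i_ti_t}\big).
\]
Statement~\ref{it:var}, applied to $e_i$, gives $C_{ii}\le\theta\pi_i$. So the term in parentheses lies between $0$ and $\theta(1-a_t)|\xi_t|+\theta a_t|\xi_t|=\theta|\xi_t|$. Consequently,
\begin{equation}
\label{eq:Qred}
\norm{Q-\sigma^2}_{L^2}\le2\sup_T\Gamma_T+\theta\sigma,\qquad
\Gamma_T^2:=\E\sum_{t<T}\sum_{ij}\theta_{ij}c_{ij}(\delta_{ij}x(t))^2g_i(t)^2 .
\end{equation}

\emph{Step 2: duality.} Fix $T$. Define a source $s(t)\in\R^n$ by
\[
\pi_is_i(t)=g_i(t)\sum_{j:(i,j)\in E}\theta_{ij}c_{ij}(\delta_{ij}x(t))^2\quad\text{for }t<T,\qquad s(t)=0\quad\text{for }t\ge T .
\]
It is determined by the edges selected before time $t$, and $\Gamma_T^2=\E\sum_ts(t)^\top Cx(t)$. Let
\[
y(0)=s(0),\qquad y(t+1)=A(t)y(t)+s(t+1).
\]
Apply~\eqref{eq:cov} conditionally at each time $t<T$ to the vectors $s(t)$ and $x(t)$, and add the results. Linearity and the Cauchy--Schwarz inequality give
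\begin{equation}
\label{eq:dual}
\Gamma_T^2=\E\sum_{t,ij}\theta_{ij}c_{ij}\,\delta_{ij}x(t)\,\delta_{ij}y(t)\le\sigma\Big(\theta\,\E\sum_t\En(y(t))\Big)^{1/2}.
\end{equation}
Introduce
\[
I=\E\sum_t\sum_i\pi_i|y_i(t)s_i(t)|<\infty,\qquad J=\E\sum_{t,ij}c_{ij}(\delta_{ij}x(t))^2y_i(t)^2 .
\]
The definition of $s$ and the Cauchy--Schwarz inequality yield
\begin{equation}
\label{eq:IJ}
I^2\le\theta\,\Gamma_T^2J .
\end{equation}
Adding the source at time $t$ increases the square of the $i$th coordinate by $y_i(t)^2-(y_i(t)-s_i(t))^2\le2|y_i(t)s_i(t)|$. Summing the identity of Lemma~\ref{le:diss} over time therefore gives
\begin{equation}
\label{eq:Ey}
\E\sum_t\En(y(t))\le2I .
\end{equation}

\emph{Step 3: a convex function of both processes.} For scalars $|x|\le1/2$ and $y\in\R$, let $\Psi(x,y)=(\frac94+x^2)y^2$. Its second derivative in the direction $(\alpha,\beta)$ is
\[
2y^2\alpha^2+8xy\alpha\beta+(\tfrac92+2x^2)\beta^2\ \ge\ y^2\alpha^2+(\tfrac92-14x^2)\beta^2\ \ge\ y^2\alpha^2+\beta^2 .
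\]
Consider the segment from $(x_i(t),y_i(t))$ to $(x_j(t),y_j(t))$, with $\alpha=\delta_{ij}x(t)$ and $\beta=\delta_{ij}y(t)$. Since $|\alpha|\le1$, each point $(x,y)$ of the segment satisfies $|y_i(t)\alpha|\le|y\alpha|+|\beta|$. The second derivative is thus at least $y_i(t)^2\alpha^2/2$, and Lemma~\ref{le:diss} applies with $h_{ij}=y_i(t)^2\alpha^2/4$. Adding the source increases $\Psi$ at agent $i$ by at most $5|y_i(t)s_i(t)|$. As $\Psi\ge0$, summation over time gives $J/4\le5I$.

Now~\eqref{eq:IJ} gives $I\le20\,\theta\Gamma_T^2$. By~\eqref{eq:dual} and~\eqref{eq:Ey}, $\Gamma_T\le\sqrt{40}\,\theta\sigma$. The lemma follows from~\eqref{eq:Qred}, because $2\sqrt{40}+1<14$.
\end{proof}

If the interaction at time $t$ is deleted, the consensus value changes from $x_\infty=\lambda(t+1)^\top x(t+1)$ to $\lambda(t+1)^\top x(t)=x_\infty-D_t$, where
\[
D_t=\lambda_{i_t}(t+1)\,a_t\delta_t .
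\]
Note that $\xi_tD_t\ge0$.

\begin{lemma}[Effect of deletions]
\label{le:tau}
The sum $\tau=\sum_t\xi_tD_t$ satisfies $\norm{\tau-Q}_{L^2}\le\theta\sigma$.
\end{lemma}

\begin{proof}
Let $y(0)=0$ and $y(t+1)=A(t)y(t)+\xi_ta_t\delta_t\,e_{i_t}$. By~\eqref{eq:back}, $\lambda(t)^\top y(t)=\sum_{r<t}\xi_rD_r$.

We first bound $y(t)$. With squares taken entrywise, let $w(t)=A(t-1)\cdots A(0)x^2-x(t)^2$. Each entry of $w(t)$ is the variance of the entries of $x$ under a convex vector, and so is at most $1/4$. Also $w(0)=0$ and
\[
w(t+1)=A(t)w(t)+a_t(1-a_t)\delta_t^2\,e_{i_t}.
\]
Since $\xi_ta_t\delta_t=\theta_{i_tj_t}a_t(1-a_t)\delta_t^2$, induction gives $0\le y_i(t)\le\theta w_i(t)\le\theta/4$.

It follows that $\norm{y(t+1)}_\pi^2\le\norm{A(t)y(t)}_\pi^2+\theta\xi_t^2/2$. By Lemma~\ref{le:diss}, $\E\sum_t\En(y(t))\le\theta\sigma^2/2$. In particular $\En(y(t))\to0$ almost surely. The graph is connected, so $\pi^\top y(t)-\lambda(t)^\top y(t)\to0$, and hence $\pi^\top y(t)\to\tau$. Finally,
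\[
\pi^\top y(t)-\sum_{r<t}\xi_r^2=\sum_{r<t}\pi_{i_r}a_r\,\delta_{i_rj_r}y(r).
\]
By~\eqref{eq:circ}, the right side is a martingale. Its second moment is at most $\theta\,\E\sum_r\En(y(r))\le\theta^2\sigma^2/2$.
\end{proof}

The last lemma controls the remainder in Stein's method. Define
\[
\beta_{ij}(t)=\pi_ia_{ij}\,\delta_{ij}x(t)\,|\delta_{ij}x(t)|,\qquad b_i(t)=\sum_{j:(i,j)\in E}p_{ij}a_{ij}\beta_{ij}(t),
\]
so that $|\xi_t|D_t=\lambda_{i_t}(t+1)a_t\beta_{i_tj_t}(t)$.

\begin{lemma}[A compensated sum]
\label{le:U}
For every $T$, the sum $U_T=\sum_{t<T}\big(|\xi_t|D_t-\lambda(t)^\top b(t)\big)$ satisfies $\norm{U_T}_{L^2}\le2\theta\sigma$.
\end{lemma}

\begin{proof}
In this proof, replace $\beta(t)$ and $b(t)$ by zero for $t\ge T$. Let $u(0)=0$ and
\[
y(t)=u(t)-b(t),\qquad u(t+1)=A(t)y(t)+a_t\beta_{i_tj_t}(t)\,e_{i_t}.
\]
By~\eqref{eq:back}, $\lambda(T)^\top u(T)=U_T$. There is no source from time $T$ on, so $\pi^\top u(t)\to U_T$.

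Put $\omega_{ij}(t)=\delta_{ij}y(t)+\beta_{ij}(t)$. The increment of $\pi^\top u$ at time $t$ is $\pi_{i_t}a_t\omega_{i_tj_t}(t)-\pi^\top b(t)$. By~\eqref{eq:circ}, $\pi^\top b(t)$ is the conditional mean of the first term. Thus $\pi^\top u(t)$ is a martingale, and
\begin{equation}
\label{eq:U}
\E U_T^2\le\E\sum_{t,ij}p_{ij}\pi_i^2a_{ij}^2\,\omega_{ij}(t)^2\le\theta\,\E\sum_{t,ij}c_{ij}\,\omega_{ij}(t)^2 .
\end{equation}
Next we expand the square, use Lemma~\ref{le:diss}, and omit the time argument on the right:
\[
\E_t\norm{u(t+1)}_\pi^2=\norm y_\pi^2+2\sum_i\pi_iy_ib_i-\sum_{ij}q_{ij}\Big[(1-a_{ij})(\delta_{ij}y)^2-2a_{ij}\beta_{ij}\delta_{ij}y-a_{ij}\beta_{ij}^2\Big].
\]
The first two terms add up to at most $\norm{u(t)}_\pi^2$. The bracket equals
\[
(1-a_{ij})\omega_{ij}^2-2\omega_{ij}\beta_{ij}+\beta_{ij}^2\ \ge\ \frac{1-a_{ij}}2\,\omega_{ij}^2-\frac{2\beta_{ij}^2}{1-a_{ij}} .
\]
Summation over time gives
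\[
\E\sum_{t,ij}c_{ij}\,\omega_{ij}(t)^2\le4\,\E\sum_{t,ij}\theta_{ij}p_{ij}\beta_{ij}(t)^2\le4\theta\sigma^2 .
\]
The last step uses $|\beta_{ij}(t)|\le\pi_ia_{ij}|\delta_{ij}x(t)|$ and~\eqref{eq:cov}. Substitute this in~\eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\ref{it:be}]
Fix $z\in\R$. The Stein equation
\[
f'(w)-wf(w)=\mathbf 1_{\{w\le z\}}-\Phi(z)
\]
has a bounded absolutely continuous solution such that $|f'|\le1$, $|wf(w)|\le1$, and $w\mapsto wf(w)$ is increasing~\cite[Lemmas~2.2 and~2.3]{CGS}. The value $f'(z)$ is defined by the equation. Let $\psi(w)=wf(w)+\mathbf 1_{\{w>z\}}$. Then $\psi$ is increasing, $|\psi|\le2$, and $|f'(w)-f'(w')|\le|\psi(w)-\psi(w')|$.

Let $W_t=W-D_t/\sigma=(\lambda(t+1)^\top x(t)-m)/\sigma$. This variable does not depend on the edge selected at time $t$. By~\eqref{eq:circ}, $\xi_t$ has mean zero given all the other edges. Hence
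\[
\sigma^2\,\E[Wf(W)]=\sigma\sum_t\E\big[\xi_t\,(f(W)-f(W_t))\big].
\]
Integrating $f'$ between $W_t$ and $W$, and using the monotonicity of $\psi$, gives
\[
\big|\sigma(f(W)-f(W_t))-D_tf'(W)\big|\le D_t\big(\psi(W)-\psi(W_t)\big).
\]
Therefore
\begin{equation}
\label{eq:stein}
\big|\sigma^2\,\E[Wf(W)]-\E[\tau f'(W)]\big|\le\sum_t\E\big[|\xi_t|D_t\,(\psi(W)-\psi(W_t))\big].
\end{equation}
We now use the identities
\[
\E\big[|\xi_t|D_t\,\psi(W_t)\big]=\E\big[\lambda(t+1)^\top b(t)\,\psi(W_t)\big]=\E\big[\lambda(t)^\top b(t)\,\psi(W)\big].
\]
The first follows by averaging over the edge selected at time $t$. For the second, note that $b(t)$ is a function of $x(t)$, that $(x(t),\lambda(t+1))$ and $(x(t),\lambda(t))$ have the same law, and that $x_\infty=\lambda(t)^\top x(t)$.

Thus the first $T$ terms on the right of~\eqref{eq:stein} add up to $\E[U_T\psi(W)]$. By Lemma~\ref{le:U}, this is at most $4\theta\sigma$. With Lemmas~\ref{le:Q} and~\ref{le:tau}, we conclude that
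\[
|\Prob(W\le z)-\Phi(z)|=|\E[f'(W)-Wf(W)]|\le\frac{\E|\tau-\sigma^2|+4\theta\sigma}{\sigma^2}\le\frac{19\,\theta}\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:rates}]
For the first statement, substitute $\theta=\theta_{\min}=\kappa/n$ in Theorem~\ref{th:main}. For the second, if $\theta\to0$, the same theorem gives $\Delta(x)=O(\sqrt\theta)$. Otherwise $\theta_{\min}$ is bounded below along a subsequence, and $|W|\le R/\sigma\le L$ along it for some constant $L$. Then $\Delta(x)\ge\Phi(-L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
All implicit constants depend only on $a$. Fix $|s|\le1$ and define
\[
\varphi(y)=\frac{\ii sy}{\sqrt\kappa}-\frac{s^2y^2}2-\frac{\ii\sqrt\kappa\,s^3y^3}3,\qquad Z_t=\exp\sum_i\varphi(x_i(t)).
\]
Then $|Z_t|\le1$, and $\kappa\varphi'(y)^2-\varphi''(y)=O(y^2)$ for $|y|\le1$. Pairing each edge with its reverse gives
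\[
\E_tZ_{t+1}-Z_t=Z_t\sum_{i<j}p_{ij}\,h(x_i(t),x_j(t)),
\]
where, with $\delta=y'-y$,
\[
h(y,y')=e^{\varphi(y+a\delta)-\varphi(y)}+e^{\varphi(y'-a\delta)-\varphi(y')}-2 .
\]
For a fixed midpoint $\bar y=(y+y')/2$, this function is smooth and even in $\delta$. Taylor's formula gives, for $|y|,|y'|\le\rho$,
\[
h(y,y')=a(1-a)\big(\kappa\varphi'(\bar y)^2-\varphi''(\bar y)\big)\delta^2+O(\delta^4)=O(\rho^2\delta^2).
\]
Since $\E\sum_t\En(x(t))\le v=1/n$, we have $\E\sum_{t,ij}p_{ij}(\delta_{ij}x(t))^2\le1/(a(1-a))$. Hence
\[
\E e^{n\varphi(x_\infty)}=Z_0+O(\rho^2)=e^{-s^2/2-\ii\gamma s^3/6}+O(\rho^2).
\]
Here $\gamma=O(\rho)$. Also $\E x_\infty^2=\sigma^2=\kappa/(n(n+\kappa))$, so $\E|n\varphi(x_\infty)-\ii sW|=O(1/n)$. Both exponents have nonpositive real part, and $1/n\le\rho^2$. This proves the expansion.

Choose a real Schwartz function $g$ whose Fourier transform is supported in $[-1,1]$ and such that $\int g'''d\Phi\ne0$. Fourier inversion gives $\E g(W)-\int g\,d\Phi=\frac\gamma6\int g'''d\Phi+O(\rho^2)$. The left side is at most $\Delta(x)\int|g'|$ in absolute value, which proves the lower bound.
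\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:flat}}

Write $X_i=\iota\mu_{i,0}$. Fix an orthonormal basis of $H$, and let $P_k$ be the projection onto the orthogonal complement of its first $k$ vectors. We use the standard fact that a sequence $Y_n$ in $H$ is tight if $\E\norm{Y_n}^2$ is bounded and $\lim_k\limsup_n\E\norm{P_kY_n}^2=0$. For $Y=\theta^{-1/2}\sum_i(\lambda_i-\pi_i)X_i$ and fixed data, Theorem~\ref{th:main}\ref{it:var}, applied to each coordinate, gives
\begin{equation}
\label{eq:tight}
\E\norm{P_kY}^2\le\sum_i\pi_i\norm{P_kX_i}^2,\qquad k\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:fclt}]
The projections $P_k$ tend to zero uniformly on the compact set $\iota\mathcal K$. By~\eqref{eq:tight}, the laws of $Y$ are tight, and so are the Gaussian laws with the same covariances. Take a subsequence along which both converge, and fix $h\in H$. Along a further subsequence, $\Var\langle Y,h\rangle$ converges to some $s^2\ge0$. If $s=0$, both projections onto $h$ tend to zero. If $s>0$, Theorem~\ref{th:main}\ref{it:be} with $x_i=\langle X_i,h\rangle$ gives $\Delta(x)=O(\sqrt\theta)$, so both projections converge to $\mathcal N(0,s^2)$. The two limit laws have the same one-dimensional projections, and hence coincide.
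\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:boot}]
Let $\bar X_n$ be the sample mean, and let $Z$ be a centered Gaussian element of $H$ with the covariance of $X_1$. The central limit theorem in Hilbert space gives $\sqrt n(\bar X_n-\E X_1)\Rightarrow Z$.

Let $Y_n=\sqrt{n/\kappa}\,(\sum_i\lambda_iX_i-\bar X_n)$. By square integrability and the strong law of large numbers, almost every sequence of data has the following three properties. First, $\max_{i\le n}\norm{X_i}=o(\sqrt n)$. Second, the sample covariance converges to the covariance of $X_1$. Third, $\frac1n\sum_{i\le n}\norm{P_kX_i}^2\to\E\norm{P_kX_1}^2$ for every $k$.

Fix such a sequence. By~\eqref{eq:tight}, $Y_n$ is tight. For $h\in H$, Corollary~\ref{co:rates} with $x_i=\langle X_i,h\rangle$ gives $\Var\langle Y_n,h\rangle\to\Var\langle Z,h\rangle$. If the limit is positive, it also gives $\Delta(x)\to0$, because $R=o(\sqrt n)$. Hence $Y_n\Rightarrow Z$ given the data. The variable $\norm Z^2$ is a nontrivial weighted sum of independent $\chi^2$ variables, so its distribution function is continuous. The distribution functions of both norms therefore converge uniformly to that of $\norm Z$. As $\iota$ is an isometry, this proves~\ref{it:b1}.

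The runs are independent given the data, and their conditional limit law is nonrandom. Therefore
\begin{equation}
\label{eq:joint}
\big(\sqrt n(\bar X_n-\E X_1),\,Y_n^{(0)},\dots,Y_n^{(2B)}\big)\Rightarrow(Z,Z_0,\dots,Z_{2B}),
\end{equation}
where the limits are independent copies of $Z$. For $\kappa=1$, the $B+1$ distances in~\ref{it:b2}, multiplied by $\sqrt n$, converge jointly to $\norm{Z+Z_0}$ and $\norm{Z_{2b-1}-Z_{2b}}$, $1\le b\le B$. These variables are i.i.d.\ with a continuous law. The first is the largest with probability $1/(B+1)$, which proves~\ref{it:b2}.

For~\ref{it:b3}, let $x_i=\ell(\mu_{i,0})$, let $v$ be their sample variance, and put $\varepsilon=L/(s\sqrt n)$. Since $\E(x_1-\ell_*)^4\le L^2s^2$, we have $\E|v/s^2-1|\le\varepsilon+1/n\le2\varepsilon$. In particular $\Prob(v<s^2/2)\le4\varepsilon$. If $v\ge s^2/2$, Corollary~\ref{co:rates} puts the conditional law of $\ell(\mu_\infty)-\ell(\bar\mu_n)$ within Kolmogorov distance $40\varepsilon$ of $\mathcal N(0,v/(n+1))$. That law is within $O(|v/s^2-1|+1/n)$ of $\mathcal N(0,s^2/n)$. By the classical Berry--Esseen theorem, the latter is within $O(\varepsilon)$ of the law of $\ell(\bar\mu_n)-\ell_*$. Add these bounds and take expectations.
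\end{proof}

\begin{proof}[Verification of Remark~\ref{re:star}]
Here $\pi_l=1/(n+2)$ and $\pi_h=3/(n+2)$, so $c_{lh}=c_{hl}$ and $\theta_{lh}+\theta_{hl}=4/(n+2)$. By~\eqref{eq:cov}, $\sigma^2=\frac2{n+2}\E\sum_t\En(x(t))=\frac2{n+2}(v-\sigma^2)$.
\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:gauss}}

The nondegenerate Gaussian measures form a smooth Riemannian manifold whose distance is $W_2$ and whose minimizing geodesics are the displacement interpolations~\cite{Tak}. The map $\exp$ gives normal coordinates at $\mu_*$. On the ball $\norm z\le r$, the metric is Euclidean up to $O(r^2)$ and the Christoffel symbols are $O(r)$. For small $r$ the ball is geodesically convex. Thus the geodesic $\chi:[0,1]\to H$ joining two of its points $z,z'$ satisfies
\begin{equation}
\label{eq:geo}
\norm{\chi''}\le K_1r\norm{z-z'}^2,\qquad W_2(\exp z,\exp z')=(1+O(r^2))\norm{z-z'} .
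\end{equation}
All constants depend only on $\mu_*$. We compare geodesic and linear averaging, as is done for subdivision schemes in~\cite{WD}.

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Take $r_0$ so small that~\eqref{eq:geo} holds up to radius $2r_0$ and $4K_1r_0^2\le1$. Write $\mu_i(t)=\exp z_i(t)$; all $z_i(t)$ stay in the ball of radius $r$. Put $d_t=a_t(1-a_t)\norm{z_{j_t}(t)-z_{i_t}(t)}^2$. By~\eqref{eq:geo},
\[
z_{i_t}(t+1)=(1-a_t)z_{i_t}(t)+a_tz_{j_t}(t)+\varepsilon_t,\qquad\norm{\varepsilon_t}\le K_1rd_t .
\]
The error $\varepsilon_t$ changes the squared norm by at most $2r\norm{\varepsilon_t}\le d_t/2$. Hence
\begin{equation}
\label{eq:conv}
\norm{z_{i_t}(t+1)}^2\le(1-a_t)\norm{z_{i_t}(t)}^2+a_t\norm{z_{j_t}(t)}^2-d_t/2 .
\end{equation}
Weight~\eqref{eq:conv} by $\pi$ and use~\eqref{eq:circ}. This gives $\E\sum_{t,ij}c_{ij}\norm{z_j(t)-z_i(t)}^2\le2r^2$, so the differences between agents tend to zero almost surely. Weight it instead by $\lambda(t+1)$ and use~\eqref{eq:back}. This gives $\sum_t\lambda_{i_t}(t+1)d_t\le2r^2$ almost surely. Now
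\[
\sum_i\lambda_i(T)z_i(T)=\sum_i\lambda_iz_i(0)+\sum_{t<T}\lambda_{i_t}(t+1)\varepsilon_t ,
\]
and the last series converges absolutely. So the agents have a common limit $z_\infty$, with
\begin{equation}
\label{eq:cubic}
\Big\|z_\infty-\sum_i\lambda_iz_i(0)\Big\|\le2K_1r^3 .
\end{equation}

For any convex vector $w$, the barycenter is unique and is a nondegenerate Gaussian measure~\cite{AC}. Its cost is at most $r^2$, so it lies within distance $r$ of some initial measure. It thus equals $\exp z_w$ with $\norm{z_w}\le2r$. The geodesics $\chi_i$ from $z_w$ to $z_i(0)$ satisfy the first-order condition $\sum_iw_i\chi_i'(0)=0$. By~\eqref{eq:geo}, $\chi_i'(0)=z_i(0)-z_w+O(r^3)$, and so
\begin{equation}
\label{eq:bar}
z_w=\sum_iw_iz_i(0)+O(r^3).
\end{equation}
Taking $w=\lambda$ and using~\eqref{eq:geo} and~\eqref{eq:cubic} proves~\ref{it:g1}.

In~\ref{it:g2} we have $z_i(0)=r_nX_i$ and $r=O(r_n)$. Multiply all coordinates by $\sqrt n/r_n$. The errors in~\eqref{eq:cubic} and~\eqref{eq:bar} become $O(\sqrt n\,r_n^2)=o(1)$. By~\eqref{eq:geo}, the rescaled Wasserstein distances have the same limits in law as the corresponding distances between linear averages of the $X_i$. Those limits were found in the proof of Theorem~\ref{th:boot}, and the conclusions follow in the same way.
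\end{proof}

\section{The relevance of the results in opinion dynamics}
\label{sec:opinion}

For Dirac measures, the algorithm is the asynchronous averaging model of opinion dynamics. The weight $a_{ij}$ is the fraction of the disagreement that individual $i$ concedes to individual $j$, and $\pi_i$ is the expected influence of $i$. For deterministic averaging, Golub and Jackson~\cite{GJ} showed that a large society learns the truth exactly when its largest influence vanishes. With random encounters there is a second source of error, namely the order of the conversations. Theorem~\ref{th:main} shows that this error is of order at most $\sqrt{\theta v}$, and is approximately Gaussian whenever $\sigma$ is much larger than $\theta R$. Communities, bottlenecks and very unequal contact rates enter the normal approximation bound only through $\theta$ and $\sigma$.

On a balanced network the two errors can be compared exactly. Suppose that the initial opinions are i.i.d., centered at the truth, and have variance $s^2$. By~\eqref{eq:joint}, the errors due to sampling and to the order of the conversations are asymptotically independent and Gaussian, with variances $s^2/n$ and $\kappa s^2/n$. The total variance is $s^2/((1-a)n)$. Whatever its topology, such a society is asymptotically as accurate as the exact average of $(1-a)n$ observations. At $a=1/2$ the two errors have the same limit law, which is why repeating the discussion reveals how reliable its outcome is. By Theorem~\ref{th:boot}, the same is true when beliefs are probability distributions on the real line.

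\section{Conclusion}
\label{sec:concl}

We proved a Berry--Esseen theorem of optimal order for the consensus value of one-way gossip on every strongly connected network. For flat families on balanced networks, it identifies the randomized Wasserstein barycenter as a bootstrap, and so gives a precise meaning to the use suggested in~\cite{CVB}.

Our results on barycenters require a flat family or Gaussian measures with small noise. For general measures in dimension at least two, we describe only the center of mass. We do not obtain a limit theorem for noncommuting Gaussian measures at a fixed noise level. It would also be useful to calibrate the bootstrap on unbalanced networks from local information.

\end{document}
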